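# Exact zero counts for the exponential polynomials and quadratic fractions of regularized semi-blind estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the largest possible number of real zeros of $\sum_i (a_ix-b_i)e^{-\alpha_ix}$, for positive $a_i,b_i,\alpha_i$ and any number of terms. The answer depends on the product $T$ of the range of the $\alpha_i$ and the range of the $b_i/a_i$. Counted with multiplicity, $2m-1$ zeros are possible if and only if $T\ge T_m$, where $T_m$ is twice the length of an equilibrium configuration of $m$ charges. The maximum equals $T/2\pi+\zeta\,(T/\pi)^{1/3}+O(1)$, where $-\zeta$ is the first zero of the Airy function.

Kammoun, Abed-Meraim and Affes stated that this sum always has one zero. They deduced that the asymptotic mean square error (MSE) $\sum_i(1+c_ix^2)/(1+d_ix)^2$ is quasi-convex for all positive $c_i,d_i$. Both statements fail, and we solve the second problem exactly too. For coefficients in prescribed ranges, $m$ local minima are possible if and only if a cross-ratio of the ranges exceeds a threshold, determined for every $m$.

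**Index terms:** Exponential polynomial, electrostatic equilibrium, quasi-convexity, regularization, semi-blind estimation.

## I. Introduction

An estimator that combines two criteria needs a weight, which is often tuned by a line search on the asymptotic MSE. Semi-blind channel estimation [2] is one example. In [1], this search is justified by a claim that the MSE has a single local minimum. The argument rests on a second claim, that the exponential polynomial

$$f(x)=\sum_{i=1}^n w_i\,(x-r_i)\,e^{-\alpha_ix},\qquad w_i,r_i,\alpha_i>0, \tag{1}$$

has a single zero. Neither claim holds without restriction.

Several minima have been observed for the risk of ridge regression [3], [4]. In [4], the optimality equation is shown to be a contraction at low noise. In [5], quasi-convexity of the cross-validation loss is proved for a nearly flat spectrum and low noise. These works do not determine how many minima a given spread of the coefficients allows.

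Mathematically, the zeros of (1) are the fixed points of the logit map $x\mapsto\sum r_ip_i(x)$, where $p_i\propto w_ie^{-\alpha_ix}$. Put

$$T=(\max\alpha_i-\min\alpha_i)(\max r_i-\min r_i).$$

The derivative of this map is a covariance, at most $T/4$ in modulus. This gives the familiar uniqueness condition $T<4$ (see [6] for several variables).

Beyond that range, the classical bounds [7], [8] grow with $n$. The argument by Jensen's formula used for mixtures in [9], [10] gives $O(1+T)$ zeros. The Gaussian mixtures of [11] show that the order $T$ is attained. To our knowledge, neither the exact maximum nor its leading constant has been found before.

We obtain the exact maximum for every $T$. It is the limit of an exact result for a class of rational functions that contains, up to sign, all derivatives of the MSE. The extremal examples are equilibria in the sense of Stieltjes [12, §6.7].

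Section II recalls the estimation problem and gives two counterexamples. Section III states the results, and Section IV and the appendices prove them. Section V concludes.

**Notation:** Zeros are counted on $x>0$, with multiplicity. A vector is *odd* if $v_{m+1-i}=-v_i$ for all $i$, and $\operatorname{sgn}0=0$. The first zero of $\mathrm{Ai}$ is $-\zeta=-2.338\ldots$

## II. Regularized semi-blind channel estimation

The semi-blind estimate minimizes $\|\mathbf y-\mathbf{Sh}\|^2+x\,p\,\mathbf h^{H}\mathbf{Qh}$. The first term uses the pilots, the second uses $p$ data symbols, and $x>0$ is the weight. By [2] and [1, Sec. II], the asymptotic MSE is, up to a positive factor and an additive constant,

$$F(x)=\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2},\qquad c_i,d_i>0.$$

As in Theorem 4 of [1], we allow arbitrary positive coefficients. Lemma 1 of [1] gives, for $k\ge1$,

$$F^{(k)}(x)=(-1)^{k+1}\sum_i\frac{2\,k!\,c_i}{d_i^3}\,\frac{x-r_{i,k}}{(x+1/d_i)^{k+2}},\qquad r_{i,k}=\frac{(k+1)d_i}{2c_i}+\frac{k-1}{2d_i}. \tag{2}$$

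After a change of variable, the limit $k\to\infty$ has the form (1).

Theorem 6 of [1] asserts that (1) has one zero. However, $(x-3)e^{-x}+e^{12}(x-1)e^{-7x}$ vanishes at the three solutions of $x-2=\tanh 3(x-2)$. The induction in Appendix C of [1] confines the zeros of a sequence of auxiliary functions to a fixed rectangle, whereas some of them tend to infinity.

Theorem 4 of [1] fails as well. For $(d_1,d_2)=(1,100)$ and $c_i=d_i^2$, we have $F(0.01)=F(1)<1.5$ and $F(0.1)>1.6$.

## III. Exact number of zeros and of local minima

**Definition 1.** Let $q\ge2$ be an integer and let $B=[r_-,r_+]\times[s_-,s_+]$, with $0<r_-<r_+$ and $0<s_-<s_+$. A *$q$-sum over $B$* is a function

$$f(x)=\sum_{i=1}^n w_i\,\frac{x-r_i}{(x+s_i)^q},\qquad w_i>0,\quad (r_i,s_i)\in B.$$

The *cross-ratio* of $B$ is

$$\chi(B)=\frac{(r_++s_-)(r_-+s_+)}{(r_-+s_-)(r_++s_+)}=1+\frac{(r_+-r_-)(s_+-s_-)}{(r_-+s_-)(r_++s_+)}.$$

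The cross-ratio increases strictly when $B$ is enlarged. The zeros of a $q$-sum, or of (1), lie between the extreme $r_i$, and their number is odd.

**Definition 2.** For $m\ge2$, put $M=2m+q-3$. Let $t$ and $\eta^*$ be the increasing odd vectors of $\mathbb R^m$ that satisfy

$$\sum_{j\ne i}\frac{2}{t_i-t_j}=\operatorname{sgn}t_i, \tag{3}$$

$$G_i(\eta^*)=(q-1)\operatorname{sgn}\eta_i^*,\quad\text{where}\quad G_i(\eta)=2\sum_{j\ne i}\coth(\eta_i-\eta_j)-M\tanh\eta_i. \tag{4}$$

The *thresholds* are $T_m=4t_m$ and $\chi_{m,q}=e^{4\eta_m^*}$.

Both vectors exist and are unique. Indeed, on increasing odd vectors, (3) and (4) are the critical point equations of

$$E_\infty(t)=-2\sum_{i<j}\log(t_j-t_i)+\sum_i|t_i|,$$

$$E_q(\eta)=-2\sum_{i<j}\log\sinh(\eta_j-\eta_i)+\sum_i\big(M\log\cosh\eta_i+(q-1)|\eta_i|\big).$$

These functions are strictly convex there and tend to $+\infty$ at the boundary and at infinity. The first thresholds are as follows.

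| $m$ | 2 | 3 | 4 |
|---|---|---|---|
| $T_m$ | $4$ | $12$ | $12+6\sqrt2$ |
| $\chi_{m,3}$ | $4$ | $16$ | $41.2\ldots$ |

**Theorem 1.** *Let $m\ge2$. If (1) has at least $2m-1$ zeros, then $T\ge T_m$, whatever the value of $n$. Some sum with $m$ terms and $T=T_m$ has $2m-1$ zeros. Some sums with $m$ terms and $T$ arbitrarily close to $T_m$ have $2m-1$ simple zeros.*

**Theorem 2.** *Let $Z(T)$ be the largest number of zeros of a sum (1) whose product of ranges is at most $T$. Then*

$$Z(T)=\frac{T}{2\pi}+\zeta\Big(\frac T\pi\Big)^{1/3}+O(1).$$

**Theorem 3.** *Let $m,q\ge2$. A $q$-sum over $B$ with at least $2m-1$ zeros exists if and only if $\chi(B)\ge\chi_{m,q}$. In that case $m$ terms suffice. If the inequality is strict, the zeros can also be taken simple.*

**Corollary 1.** *Let $m\ge2$. A function $F$ with all $(d_i/c_i,\,1/d_i)\in B$ and at least $m$ local minima on $x>0$ exists if and only if $\chi(B)>\chi_{m,3}$. Here $n$ is unrestricted and terms may be repeated.*

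Thus the conclusion of [1] holds for all coefficients in $B$ exactly when $\chi(B)\le4$. By (2), Theorem 3 also bounds the number of zeros of each higher derivative of $F$.

The proof has four steps.

- We merge all the zeros into one multiple zero without enlarging $B$.
- We replace the resulting function, which may involve any number of terms, by a configuration of $m$ charges.
- We show that the shortest such configuration is the equilibrium (4).
- We let $q\to\infty$, and estimate $T_m$ by zeros of orthogonal polynomials.

## IV. Analysis of the zeros

### A. Splitting and merging zeros

**Lemma 1.** *A $q$-sum, or a sum (1), with $n$ terms has $N\le2n-1$ zeros. Arbitrarily small changes of the $w_i$ and $r_i$ produce a sum with at least $N$ simple zeros.*

*Proof.* Terms with the same $s_i$, or the same $\alpha_i$, can be combined, so assume these are distinct. Let $V$ be the $2n$-dimensional space spanned by the $K_i$ and the $xK_i$, where $K_i=e^{-\alpha_ix}$ or $K_i=(x+s_i)^{-q}$.

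A nonzero element of $V$ has at most $2n-1$ zeros. For exponentials this is [7, V.75]. In the rational case, the element is the Laplace transform of a function $z^{q-2}\sum(A_i+B_iz)e^{-s_iz}$. Such a transform has no more zeros than the function has sign changes [7, V.80].

Hermite interpolation at $N$ points is therefore solvable in $V$. Let $x_1\le\dots\le x_N$ be the zeros of $f$, and take distinct points $x_j'\to x_j$. The divided differences $f[x_1',\dots,x_k']$, $k\le N$, tend to zero. Hence some $h\in V$ with $h\to0$ agrees with $f$ at all the $x_j'$. These are zeros of $f-h$, and they are simple by Hurwitz's theorem. ∎

The converse operation is possible if positive mixtures are allowed.

**Lemma 2.** *Suppose that a $q$-sum over $B$ has $N$ distinct zeros in $(r_-,r_+)$. Then, for some nonzero finite positive measure $\mu$ on $B$, the function $\int(x-r)(x+s)^{-q}\,d\mu(r,s)$ has a zero of order at least $N$ in $(r_-,r_+)$.*

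*Proof.* See Appendix A. ∎

### B. A normal form

For $|\xi|<1$, substitute

$$x=\frac{r_++r_-}2+\frac{r_+-r_-}2\cdot\frac{u-\xi}{1-\xi u}.$$

This maps $[-1,1]$ onto $[r_-,r_+]$, and a suitable $\xi$ sends $u=0$ to any prescribed interior point. Apart from the common factor $(1-\xi u)^{q-1}$, each term becomes a positive multiple of

$$\frac{u-r}{(1-\theta u)^q},\qquad |r|\le1,\quad|\theta|<1,$$

where $r$ now denotes the image of the old root. Comparing the values of $x+s$ at $u=\pm1$ gives

$$\operatorname{artanh}\theta=\operatorname{artanh}\xi+\tfrac12\log\frac{r_-+s}{r_++s}.$$

Hence $B$ becomes $[-1,1]\times[a,b]$, with

$$\operatorname{artanh}b-\operatorname{artanh}a=\tfrac12\log\chi(B). \tag{5}$$

The coefficient of $u^k$ in $(u-r)(1-\theta u)^{-q}$ is a positive multiple, depending only on $k$ and $q$, of $k\theta^{k-1}-(q+k-1)r\theta^k$. So a mixture has a zero of order at least $2m-1$ at $u=0$ if and only if

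$$\int\big[(1-r\theta)\,p'(\theta)-(q-1)\,r\,p(\theta)\big]\,d\mu(r,\theta)=0\quad\text{whenever }\deg p\le2m-2. \tag{6}$$

The integrand is affine in $r$. At $r=\pm1$ it equals $(1\mp\theta)(p'-\phi_\pm p)$, where

$$\phi_+(\theta)=\frac{q-1}{1-\theta},\qquad\phi_-(\theta)=-\frac{q-1}{1+\theta}.$$

### C. Reduction to $m$ charges

For real $\theta_1<\dots<\theta_m$, write

$$\omega(\theta)=\prod_j(\theta-\theta_j),\qquad\omega_i(\theta)=\frac{\omega(\theta)}{\theta-\theta_i},\qquad\psi_i=\sum_{j\ne i}\frac2{\theta_i-\theta_j}.$$

Summing the residues of $p/\omega^2$ gives

$$\sum_i\frac{p'(\theta_i)-\psi_i\,p(\theta_i)}{\omega_i(\theta_i)^2}=0\quad\text{whenever }\deg p\le2m-2. \tag{7}$$

Call a configuration in $(-1,1)$ *admissible* if $\phi_-(\theta_i)\le\psi_i\le\phi_+(\theta_i)$ for all $i$. With $\theta_i=\tanh\eta_i$, we have

$$\frac{1-\theta_i^2}{\theta_i-\theta_j}=\coth(\eta_i-\eta_j)-\theta_i,\qquad(1-\theta^2)\phi_\pm(\theta)=(q-1)(\theta\pm1).$$

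Admissibility therefore means that $|G_i(\eta)|\le q-1$ for all $i$. In particular, $\tanh\eta^*$ is admissible.

**Lemma 3.** *A nonzero finite positive measure on $[-1,1]\times[a,b]$ satisfying (6) exists if and only if $[a,b]$ contains an admissible configuration of $m$ points. In that case $m$ atoms suffice.*

*Proof.* Given an admissible configuration, choose $r_i\in[-1,1]$ with $\psi_i=(q-1)r_i/(1-r_i\theta_i)$. Put the mass $\omega_i(\theta_i)^{-2}(1-r_i\theta_i)^{-1}$ at $(r_i,\theta_i)$. Then (6) is (7). The converse is proved in Appendix B. ∎

**Lemma 4.** *If $\tanh\eta$ is admissible, then $\eta_m-\eta_1\ge2\eta_m^*$.*

*Proof.* See Appendix C. ∎

### D. Proof of Theorem 3 and Corollary 1

Suppose that a $q$-sum over $B$ has at least $2m-1$ zeros, and enlarge $B$ slightly. By Lemma 1, we may assume that there are $2m-1$ distinct zeros, all interior. Lemma 2 and the normal form give a measure satisfying (6). Lemmas 3 and 4, together with (5), give $\frac12\log\chi(B)\ge2\eta_m^*$. Letting the enlargement tend to zero proves necessity.

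Conversely, let $\chi(B)\ge\chi_{m,q}$. Choose $\xi$ so that $a=-b$. Then $[a,b]$ contains $\tanh\eta^*$, and Lemma 3 gives an $m$-term sum with a zero of order $2m-1$. If the inequality is strict, do this in a slightly smaller box and apply Lemma 1. This proves Theorem 3.

For the corollary, (2) shows that $F'$ is a 3-sum over $B$. If $F$ has $m$ local minima, then $F'$ has at least $2m-1$ sign changes. These persist when the $r_i$ are contracted slightly towards the centre of $[r_-,r_+]$. Hence $\chi(B)>\chi_{m,3}$.

Conversely, take a 3-sum over $B$ with $m$ terms and $2m-1$ simple zeros. Put $d_i=1/s_i$ and $c_i=d_i/r_i$. Perturb the $w_i$ so that the numbers $w_id_i^3/c_i$ are rational, and repeat the $i$-th term of $F$ a proportional number of times. Then $F'$ is a positive multiple of the perturbed sum, so $F$ has $m$ local minima. ∎

### E. The exponential limit

As $q\to\infty$, the function $E_q(\cdot/q)-m(m-1)\log q$ converges locally uniformly to $E_\infty$. By convexity the minimizers converge, so $q\eta^*\to t$ and

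$$\chi_{m,q}=1+\frac{T_m+o(1)}q.$$

Suppose that (1) has at least $2m-1$ zeros. By Lemma 1, we may take them simple, at an arbitrarily small cost in $T$. Replace $e^{-\alpha_ix}$ by $(1+\alpha_ix/q)^{-q}$. For large $q$, the result is a $q$-sum with $s_i=q/\alpha_i$ and at least $2m-1$ zeros. Its smallest box has cross-ratio $1+T/q+O(q^{-2})$. Theorem 3 gives $T\ge T_m$.

For any configuration $\theta$, the identity (7) with $p(\theta)=\theta^k$ shows that

$$\sum_i\frac{x-\psi_i}{\omega_i(\theta_i)^2}\,e^{\theta_ix} \tag{8}$$

has a zero of order $2m-1$ at the origin. Translating $x$ and multiplying by an exponential brings (8) to the form (1) without changing $T$. For $\theta=t$, we have $\psi_i=\operatorname{sgn}t_i$, so $T=2t_m\cdot2=T_m$. Lemma 1 splits the zero, and Theorem 1 follows.

**Lemma 5.** $T_m=4\pi\big(m-\zeta(m/2)^{1/3}\big)+O(1)$.

*Proof.* See Appendix D. ∎

For $T\ge4$, Theorem 1 gives $Z(T)=2m-1$, where $m$ is the largest index with $T_m\le T$. Lemma 5 then gives $m=T/4\pi+\zeta(T/8\pi)^{1/3}+O(1)$. This proves Theorem 2.

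## V. Conclusion

The uniqueness statements of [1] hold only below the first of a sequence of thresholds, and we have determined the whole sequence. A product of ranges $T$ allows about $T/2\pi$ zeros of the exponential polynomial. The number of local minima allowed for the MSE is fixed by one cross-ratio.

These are worst-case results over positive coefficients. We do not claim that the extremal coefficients arise from a physical channel.

## Appendix A. Proof of Lemma 2

We move the zeros to their centre of mass with respect to a point, in Laguerre's sense [7, Part V]. Positivity will follow from convexity, as for completely monotone rational functions (compare [13]).

Let $x_1,\dots,x_N$ be the zeros. For $\sigma\in[s_-,s_+]$, to be chosen later, put

$$y=\frac1{x+\sigma},\qquad y_j=\frac1{x_j+\sigma},\qquad\beta_i=\sigma-s_i,\qquad\rho_i=r_i+\sigma>0.$$

Then $f(x)=y^{q-1}\varphi(y)$, where

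$$\varphi(y)=\sum_iw_i\frac{1-\rho_iy}{(1-\beta_iy)^q},$$

and $1-\beta_iy_j>0$ for all $i,j$. Let $\bar y$ be the arithmetic mean of the $y_j$, and let $\Pi(y)=(y-\bar y)^N/\prod_j(y-y_j)$.

For $\beta=\beta_i$, define $e_k(\beta)$ by

$$\frac{(1-\beta\bar y-z)^N}{\prod_j(1-\beta y_j-z)}=\sum_{k\ge0}e_k(\beta)z^k.$$

If $\beta\ne0$, the left side is $\Pi(y)$ at $z=1-\beta y$. For $l\ge1$, the coefficient of $z^l$ in its logarithm is

$$\frac1l\Big[\sum_j(1-\beta y_j)^{-l}-N(1-\beta\bar y)^{-l}\Big].$$

This is nonnegative by convexity, and it is $O(\beta^2)$. Hence $e_0>0$, and for $k\ge1$ we have $e_k\ge0$ and $e_k=O(\beta^2)$.

Assume first that every $\beta_i\ne0$. The poles of $\Pi$ are cancelled by zeros of $\varphi$, and $\Pi\varphi$ vanishes at infinity. Comparing the poles at $1/\beta_i$ and the values at infinity gives

$$\Pi(y)\varphi(y)=\sum_iw_i(1-\rho_iy)\sum_{k=0}^{q-1}\frac{e_k(\beta_i)}{(1-\beta_iy)^{q-k}}-R(\sigma), \tag{9}$$

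where

$$R(\sigma)=\sum_iw_i\rho_i\,\frac{e_{q-1}(\beta_i)}{\beta_i}.$$

Since $e_{q-1}=O(\beta^2)$, both $R$ and (9) extend continuously to all $\sigma\in[s_-,s_+]$. The signs of the $\beta_i$ show that $R(s_-)\le0\le R(s_+)$. Choose $\sigma$ with $R(\sigma)=0$.

For $1\le k<q$, Euler's integral gives

$$(1-\beta y)^{k-q}=\mathbb E\,(1-X\beta y)^{-q},\qquad X\sim\mathrm{Beta}(q-k,k).$$

For $k=0$ the same holds with $X=1$. Multiplying (9) by $y^{q-1}$ therefore expresses $\Pi f$ as a nonzero positive mixture of the functions $(x-r_i)(x+\sigma-X\beta_i)^{-q}$. The number $\sigma-X\beta_i$ lies between $\sigma$ and $s_i$, so the mixture is over $B$.

Finally, $\Pi f$ has a zero of order at least $N$ at the point where $y=\bar y$. This point lies between the extreme $x_j$. ∎

## Appendix B. Proof of the converse in Lemma 3

Suppose that $\mu$ satisfies (6) and that $[a,b]$ contains no admissible configuration. We construct a polynomial that contradicts (6).

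**An extremal configuration.** Let $[a_\delta,b_\delta]$ be the interval $[a,b]$ enlarged by $\delta$ on each side, in the coordinate $\operatorname{artanh}\theta$. For large $\delta$ it contains an admissible configuration. For fixed $\delta$, these configurations form a compact set, because

$$\frac2{\theta_{k+1}-\theta_k}\le\sum_{i>k}\psi_i\le m\,\phi_+(b_\delta).$$

So there is a least feasible $\delta$, and it is positive. Fix an admissible configuration $\theta$ for this $\delta$.

Apply the Fritz John conditions to the problem of minimizing $\delta$. Let $I_+\ge0$ and $I_-\ge0$ be the multipliers of $\theta_m\le b_\delta$ and $\theta_1\ge a_\delta$. Let $v_i$ be the multiplier of $\psi_i\le\phi_+(\theta_i)$ minus that of $\psi_i\ge\phi_-(\theta_i)$. At most one of these two constraints is active.

Write $\phi_i=\phi_+$ if $v_i\ge0$, and $\phi_i=\phi_-$ otherwise. Then $v_i\psi_i=v_i\phi_i(\theta_i)$. With $g_{ij}=2/(\theta_i-\theta_j)^2$, stationarity in $\theta_i$ reads

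$$\sum_{j\ne i}g_{ij}(v_i-v_j)+v_i\phi_i'(\theta_i)=I_+\mathbf 1_{i=m}-I_-\mathbf 1_{i=1}. \tag{10}$$

We have $v\ne0$. Otherwise (10) gives $I_\pm=0$, and stationarity in $\delta$ makes the remaining multiplier vanish as well.

Sum (10) over the indices with $v_i>0$, and then over those with $v_i<0$. This gives

$$C_+:=\sum_{v_i>0}v_i\phi_+'(\theta_i)\le I_+,\qquad C_-:=\sum_{v_i<0}|v_i|\,\phi_-'(\theta_i)\le I_-. \tag{11}$$

Since $\phi_\pm'>0$, it follows that $I_++I_->0$.

**The polynomial.** Put $p=\sum_iv_i\omega_i^2$, of degree at most $2m-2$. We use the two elementary identities

$$(\omega_i^2)'-\psi_i\omega_i^2=-\omega^2\sum_{j\ne i}g_{ij}\Big(\frac1{\theta-\theta_i}-\frac1{\theta-\theta_j}\Big),$$

$$\phi_\pm(\theta)-\phi_\pm(\theta_i)-\phi_\pm'(\theta_i)(\theta-\theta_i)=\pm\,\phi_\pm'(\theta_i)\frac{(\theta-\theta_i)^2}{1\mp\theta}.$$

Multiply the first by $v_i$, sum over $i$, and insert (10). The second identity then gives

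$$p'-\sum_iv_i\phi_i(\theta)\,\omega_i^2=\omega^2\Big[\frac{I_+}{\theta_m-\theta}-\frac{C_+}{1-\theta}+\frac{I_-}{\theta-\theta_1}-\frac{C_-}{1+\theta}\Big]. \tag{12}$$

If $I_+>0$, then $b<b_\delta=\theta_m<1$. By (11), the first two terms in the bracket then have a positive sum on $[a,b]$. If $I_+=0$, both terms are absent. The last two terms behave in the same way. So the bracket is positive on $[a,b]$.

Moreover, $v_i\phi_i\ge v_i\phi_\pm$ for both signs. By (12), the functions $p'-\phi_\pm p$ are nonnegative on $[a,b]$ and positive away from the $\theta_i$. Equation (6) now forces the $\theta$-marginal of $\mu$ onto those $\theta_i$ that lie in $[a,b]$. There are at most $m-1$ of them, since $I_++I_->0$.

Take a polynomial of degree at most $2m-3$ with value $0$ and derivative $1$ at each of these points. It makes the integral in (6) positive, which is a contradiction. ∎

## Appendix C. Proof of Lemma 4

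For $1\le k\le m/2$, let $\mathbf e_k$ be the vector whose first $k$ entries are $-1$, whose last $k$ entries are $1$, and whose other entries are $0$. These vectors generate the cone $\mathcal K$ of odd nondecreasing vectors. Put $S_k=\mathbf e_k\cdot G$. Explicitly,

$$\begin{aligned}S_k(\eta)={}&2\sum_{j\le m-k<i}\coth(\eta_i-\eta_j)+2\sum_{j\le k<i}\coth(\eta_i-\eta_j)\\&-M\sum_{i\le k}\big(\tanh\eta_{m+1-i}-\tanh\eta_i\big).\end{aligned}$$

Admissibility gives $S_k(\eta)\le2k(q-1)=S_k(\eta^*)$.

**Symmetrization.** Let $\tilde\eta_i=(\eta_i-\eta_{m+1-i})/2$. The part of $S_k$ involving $\coth$ is convex and is invariant under the reflection $\eta_i\mapsto-\eta_{m+1-i}$. Also, $\tanh y-\tanh z\le2\tanh\frac{y-z}2$ for $y>z$. Hence $S_k(\tilde\eta)\le S_k(\eta)\le S_k(\eta^*)$.

On increasing odd vectors $S_k$ is convex, because $\tanh$ is concave on the positive axis. Let $-H$ be the Jacobian of $G$ at $\eta^*$. The tangent inequality for each $S_k$ gives

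$$v\cdot H(\tilde\eta-\eta^*)\ge0\qquad\text{for all }v\in\mathcal K. \tag{13}$$

Here

$$(Hv)_i=\sum_{j\ne i}h_{ij}(v_i-v_j)+h_iv_i,\qquad h_{ij}=\frac2{\sinh^2(\eta_i^*-\eta_j^*)},\qquad h_i=\frac M{\cosh^2\eta_i^*}.$$

The matrix $H$ is symmetric and positive definite, and it maps odd vectors to odd vectors.

**Monotonicity.** We show that $H^{-1}\mathbf e_1\in\mathcal K$. Let $v\in\mathcal K$. The numbers $h_{ij}$ decrease with distance, and the $h_i$ decrease away from the centre. So, for $j\ne k,k+1$,

$$(h_{k+1,j}-h_{kj})(v_{k+1}-v_j)\le0,\qquad(h_{k+1}-h_k)\,v_{k+1}\le0.$$

It follows that $(Hv)_{k+1}-(Hv)_k\le C(v_{k+1}-v_k)$, with $C$ depending only on $H$.

For small $\epsilon>0$, the map $v\mapsto v-\epsilon Hv+\epsilon\mathbf e_1$ therefore preserves $\mathcal K$. It is also a contraction, so its fixed point $H^{-1}\mathbf e_1$ lies in $\mathcal K$.

Using this vector in (13) gives $\mathbf e_1\cdot(\tilde\eta-\eta^*)\ge0$, that is, $\eta_m-\eta_1\ge2\eta_m^*$. ∎

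## Appendix D. Proof of Lemma 5

Let $P_m$ be the orthogonal polynomial of degree $m$ for the weight $W(\theta)=\theta/\sinh\theta$, and let $\tau_m$ be its largest zero. We first show that, for $m\ge3$,

$$\tau_{m-1}\le t_m\le\tau_m. \tag{14}$$

**Upper bound.** This step is in the spirit of Ismail's electrostatic model [14]. Let $\theta_i$ be the zeros of $P_m$, and let $\ell_i=\omega_i/\omega_i(\theta_i)$. Gaussian quadrature and integration by parts give

$$\psi_i\int\ell_i^2W=\int(\ell_i^2)'W=\int\ell_i^2\Big(\coth\theta-\frac1\theta\Big)W.$$

Hence $|\psi_i|<1$. The sum (8) then has $2m-1$ zeros and $T\le4\tau_m$. Theorem 1 gives $t_m\le\tau_m$.

**Lower bound.** Write $P=P_{m-1}$ and $\tau=\tau_{m-1}$, and put

$$Q=\frac{P^2}{\tau-\theta},\qquad h=\theta Q,\qquad g(\theta)=-\int_\theta^\infty e^{\theta-z}h(z)\,dz.$$

Then $g$ is a polynomial of degree $2m-2$, and $g'-g=h$.

Orthogonality gives $\int QW=0$. Since $Q\ge0$ on $(-\infty,\tau]$, we get $\int_0^\infty QW\le0$. Now $he^{-z}=QW\cdot e^{-z}\sinh z$, the last factor is increasing, and $Q\le0$ beyond $\tau$. Therefore

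$$\int_0^\infty he^{-z}\,dz\le e^{-\tau}\sinh\tau\int_0^\infty QW\le0.$$

As $h\ge0$ on $[0,\tau]$ and $h\le0$ on the negative axis, it follows that $g\ge0$ on $(-\infty,\tau]$.

Suppose that $t_m<\tau$. Apply (7) to $g$ at the nodes $t_i$, whose weights $\lambda_i=\omega_i(t_i)^{-2}$ are symmetric. Since $P^2$ is even,

$$0=\sum_i\lambda_i\big(g'(t_i)-g(t_i)\operatorname{sgn}t_i\big)\ge\sum_i\lambda_ih(t_i)=\sum_i\lambda_i\frac{t_i^2P(t_i)^2}{\tau^2-t_i^2}.$$

The last sum is positive, because $\theta P(\theta)$ has at most $m-2$ zeros in $(-\tau,\tau)$. This contradiction proves (14).

**The largest zero.** The $P_m(\pi z)$ are the Meixner–Pollaczek polynomials with parameters $(1,\pi/2)$. The asymptotics of their zeros are known [15], and we include a short derivation of the estimate needed here.

Put $\nu=m+1$ and $L=(\nu/2)^{1/3}$. By the three-term recurrence [16, §18.22], $z^*=\tau_m/\pi$ is the largest eigenvalue $z$ of

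$$k(u_{k-1}+u_{k+1})=2z\,u_k\quad(1\le k<\nu),\qquad u_0=u_\nu=0.$$

Let $j_\nu=\nu+\zeta L+O(1)$ be the first positive zero of the Bessel function $J_\nu$ [16, §10.21]. The numbers $u_k=J_{2\nu-k}(j_\nu)$ are positive for $0\le k<\nu$, vanish at $k=\nu$, and satisfy

$$k(u_{k-1}+u_{k+1})=\frac{2k(2\nu-k)}{j_\nu}u_k\le\frac{2\nu^2}{j_\nu}u_k.$$

The Perron–Frobenius bound gives $z^*\le\nu^2/j_\nu=\nu-\zeta L+O(1)$.

In the other direction, use the Rayleigh quotient

$$z^*=\max_u\frac{\sum u_k^2-\frac12\sum(u_{k+1}-u_k)^2}{\sum u_k^2/k}.$$

Take $u_{\nu-j}=A(j/L)$ for $1\le j<\nu$, where $A(y)=\mathrm{Ai}(y-\zeta)$. The function $A$ vanishes at $0$ and decays rapidly. Riemann sums, with relative error $O(1/L)$, give

$$z^*\ge\nu-L\,\frac{\int_0^\infty(A'^2+yA^2)}{\int_0^\infty A^2}+O(1)=\nu-\zeta L+O(1).$$

The last equality follows from $A''=(y-\zeta)A$. Thus $\tau_m=\pi\big(m-\zeta(m/2)^{1/3}\big)+O(1)$, and (14) completes the proof. ∎

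## References

[1] A. Kammoun, K. Abed-Meraim and S. Affes, "Quasi-convexity of the asymptotic channel MSE in regularized semi blind estimation," arXiv:1303.4012.

[2] V. Buchoux, O. Cappé, E. Moulines and A. Gorokhov, "On the performance of semi-blind subspace-based channel estimation," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[3] F. F. Yilmaz and R. Heckel, "Regularization-wise double descent: Why it occurs and how to eliminate it," arXiv:2206.01378.

[4] J. Timmermans and S. A. Alvarez, "Optimal ridge regularization revisited," arXiv:2605.28679.

[5] W. T. Stephenson, Z. Frangella, M. Udell and T. Broderick, "Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression," arXiv:2107.09194.

[6] T. Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651.

[7] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

[8] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, 1971.

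[9] A. Dytso, S. Yagli, H. V. Poor and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244.

[11] N. Kashyap and M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" arXiv:2005.01580.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[13] K. Ball, "Completely monotonic rational functions and Hall's marriage theorem," *J. Combin. Theory Ser. B*, vol. 61, 1994.

[14] M. E. H. Ismail, "An electrostatics model for zeros of general orthogonal polynomials," *Pacific J. Math.*, vol. 193, 2000.

[15] X. Li and R. Wong, "On the asymptotics of the Meixner–Pollaczek polynomials and their zeros," *Constr. Approx.*, vol. 17, 2001.

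[16] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
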